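# Which demands admit Goemans' bound for single-source $k$-splittable min-cost flows?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that commodity $i$ has demand $d_i$ and may use $k_i$ paths. If costs are ignored, every single-source flow can be rounded to such a routing with additive error $\Delta=\max_i d_i/k_i$. We determine the finite sets of pairs $(d_i,k_i)$ for which this is possible in all networks without increasing the cost: each $d_i$ must be a sum of at most $k_i$ numbers $\Delta/m$, with all denominators $m$ taken from one divisibility chain. We also show that, for a prescribed error $\Delta$, no constant $h$ makes $\lceil d_i/\Delta\rceil+h$ paths for each commodity $i$ sufficient to preserve the cost.

*Keywords:* Network flow, Unsplittable flow, $k$-splittable flow, Rounding, Egyptian fraction

## 1. Introduction

Baier, Köhler, and Skutella [1] proposed limiting the number of paths that a commodity may use. We consider the associated rounding problem.

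**Rounding to a single-source $k$-splittable flow.**

*Given:* A digraph $G=(V,E)$ with costs $c\ge0$ and a source $s$; commodities $i$, each with a sink, a demand $d_i>0$ and a path bound $k_i\in\mathbb Z_{>0}$; a flow $x$ satisfying the demands.

*Task:* Find a flow $y$ with $c(y)\le c(x)$ that routes each commodity $i$ along at most $k_i$ paths and exceeds $x$ as little as possible.

A flow that satisfies the demands within the path bounds is *admissible*. The amounts sent along its paths may be chosen freely. Let $\Delta:=\max_i d_i/k_i$. If we cut commodity $i$ into $k_i$ equal parts and apply the theorem of Dinitz, Garg, and Goemans [2], we obtain an admissible flow with
$$y_e\le x_e+\Delta\qquad\text{for all }e\in E. \tag{1}$$
A single commodity spread over many parallel arcs shows that $\Delta$ cannot be lowered. This argument gives no control over the cost.

**Conjecture 1** (Goemans, see [3]). *If all $k_i$ equal $1$, some admissible flow satisfies (1) and $c(y)\le c(x)$.*

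By equal splitting, the conjecture would imply the same statement for arbitrary $k_i$. Extending work of Kolliopoulos and Stein [4], Skutella proved the following case.

**Theorem 1** ([3]). *Conjecture 1 holds if, of any two demands, one is an integer multiple of the other. In this case $y$ can be computed in polynomial time.*

Kolliopoulos [5] and Salazar and Skutella [6] treat a common path bound $k$ by approximating every demand with a sum of $k$ powers of $2$. With $d_{\max}$ the largest demand, the cost-preserving bound of [6] is
$$y_e\le \frac{2k}{2k-1}\,x_e+\frac{d_{\max}}k. \tag{2}$$
The factor in front of $x_e$ comes entirely from this approximation. Both algorithms fix the path values before looking at the network. One may therefore hope that path values adapted to the network and the costs would remove the factor.

Conjecture 1 was recently refuted by Rybin [7], with the demands $15$, $10$, $15$. Related constructions appear in [8,9]. These examples concern unsplittable flows, and splitting does help. Kumar and Swamy [10] show that two paths per commodity always give $y\le x+d_{\max}$ and $c(y)\le c(x)$. Hence, for any prescribed error $\Delta$, the cost can be preserved with $2\lceil d_i/\Delta\rceil$ paths for commodity $i$. Without costs, $\lceil d_i/\Delta\rceil$ paths suffice.

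*Our contribution.* We determine exactly for which demands and path bounds (1) is compatible with costs. Call $(d_i,k_i)$ the *type* of commodity $i$. A finite set of types, with $\Delta=\max_i d_i/k_i$, is *roundable* if the following holds: in every instance whose commodities have these types, in any multiplicities, some admissible flow satisfies (1) and $c(y)\le c(x)$.

A *$\Delta$-chain representation* of the types consists of positive integers $m_1\mid m_2\mid\dots\mid m_r$ such that each $d_i$ is a sum of at most $k_i$ terms from $\{\Delta/m_1,\dots,\Delta/m_r\}$. Terms may be repeated.

**Theorem 2.** *A finite set of types with $\Delta=\max_i d_i/k_i$ is roundable if and only if it has a $\Delta$-chain representation. If it has none, there are $\varepsilon>0$ and an acyclic instance with these types in which every admissible flow with $y\le(1+\varepsilon)(x+\Delta)$ costs more than $x$.*

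Thus adapting the path values to the network never enlarges the class of roundable types. Whenever (1) can be guaranteed together with the cost bound, one fixed splitting followed by Theorem 1 achieves it.

For example, a sum of at most $k$ unit fractions that is smaller than $k$ is at most $k-\frac12$. So, for a common path bound $k$, no demand strictly between $\frac{2k-1}{2k}d_{\max}$ and $d_{\max}$ is roundable together with $d_{\max}$. This is the gap responsible for the factor in (2). Here are two further consequences.

**Corollary 1.** *Consider the two types $(1,1)$ and $(d,k)$, where $0<d<1$.*

*(i) They are roundable for some $k$ if and only if $d$ is rational.*

*(ii) For $d=1-2^{-j}$, they are roundable if and only if $k\ge j$.*

One extra path per commodity repairs Conjecture 1 by [10]. Our second theorem shows that this does not extend to demands that are large compared with the error.

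**Theorem 3.** *For every $\Delta>0$ and $h\in\mathbb Z_{\ge0}$ there is an acyclic instance, with two distinct demand values and path bounds $k_i=\lceil d_i/\Delta\rceil+h$, in which every admissible flow with $y\le x+\Delta$ costs more than $x$.*

Our networks are large and $\varepsilon$ is small. The results do not decide whether unsplittable flows can preserve the cost with error $O(d_{\max})$. Since the path bounds in Theorem 3 depend on the demands, it also remains open whether a common bound of $k+O(1)$ paths allows error $d_{\max}/k$.

The main difficulty is that a single network must defeat a continuum of possible path values. We build it in two parts. The first penalizes path values that are not close to unit fractions, and leaves only finitely many splittings. The second penalizes any two unit fractions whose denominators do not divide one another. As in [7,8], the networks consist of long paths with side exits. We remove negative costs by node potentials, as is also done in [8].

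## 2. Proof of Theorems 2 and 3

All negative statements follow from the next proposition.

**Proposition 1.** *Let $\Delta>0$, and suppose that the types $(d_1,k_1),\dots,(d_p,k_p)$ have no $\Delta$-chain representation. Then there are $\varepsilon>0$ and $Q\in\mathbb Z_{>0}$ with the following property.*

*For every $n\in\mathbb Z_{>0}$ there is an acyclic network with nonnegative costs, $n$ commodities of each type, a further sink $t_0$ of demand $nQ\Delta$, and a flow $x$ satisfying all demands, such that $c(y)>c(x)$ for every flow $y$ that*

- *routes the commodities within their path bounds,*
- *serves $t_0$ along at most $(1+\varepsilon)nQ$ paths, and*
- *satisfies $y\le(1+\varepsilon)(x+\Delta)$.*

**Proof of Theorem 2.** Given a chain representation, cut the commodities accordingly and apply Theorem 1. No part exceeds $\Delta$, so (1) holds. If there is no representation, choose a type with $d_i=k_i\Delta$ and apply Proposition 1 with $n=k_i$. The demand of $t_0$ can be regarded as $Q$ commodities of this type. Together they may use $nQ$ paths. □

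**Proof of Corollary 1.** Here $\Delta=1$. An irrational number has no chain representation. A positive rational number $a/b$ has one, namely its classical Engel expansion: with $m=\lceil b/a\rceil$, write $\frac ab=\frac1m\bigl(1+\frac{am-b}{b}\bigr)$, note that $0\le am-b<a$, and use induction on $a$. This proves (i).

For (ii), the binary expansion has $j$ terms. Conversely, let $d=\sum_{i=1}^r1/m_i$ with $m_1\mid\dots\mid m_r$. The remainder $R_l:=1-\sum_{i\le l}1/m_i$ is a positive multiple of $1/m_l$. Thus $R_{l-1}=R_l+1/m_l\le2R_l$, and $1=R_0\le2^rR_r=2^{r-j}$. □

**Proof of Theorem 3.** By the preceding argument, the type $\bigl((1-2^{-h-2})\Delta,\,h+1\bigr)$ has no $\Delta$-chain representation. Apply Proposition 1 with $n$ so large that $\varepsilon nQ\ge h$, and regard the demand of $t_0$ as one commodity. □

It remains to prove Proposition 1. We scale so that $\Delta=1$, set $\kappa:=k_1+\dots+k_p$, and write $\{a\}:=a-\lfloor a\rfloor$. Unit fractions are the numbers $1/m$ with $m\in\mathbb Z_{>0}$. Distances between vectors refer to the maximum norm.

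*Splittings.* Type $i$ will have a finite set $L_i$ of available paths, called *lanes*. Let $L$ be the disjoint union of these sets. A *splitting* is a vector $\sigma\in\mathbb R^L_{\ge0}$ that has sum $d_i$ and at most $k_i$ nonzero entries on each $L_i$. Its entries are called *loads*. Let $\Omega$ be the possibly empty set of splittings whose nonzero loads are all unit fractions.

**Lemma 1.** *There are $\rho,\theta_0\in(0,1)$, depending only on the types, such that the following holds. Let $\theta(\sigma)$ be the largest distance from a load $\sigma_\ell\ge\rho$ to the set of unit fractions, or $0$ if there is no such load. If $\theta(\sigma)\le\theta_0$, then $\sigma$ is within distance $\kappa\,\theta(\sigma)$ of a member of $\Omega$. Moreover, the nonzero loads of members of $\Omega$ are at least $\rho$, so $\Omega$ is finite.*

**Proof.** Every sequence in $\{0,1,\frac12,\frac13,\dots\}$ has a nonincreasing subsequence. This gives the well-known fact that the sums of at most $k_i$ unit fractions contain no infinite strictly increasing sequence. Hence there is $\gamma\in(0,1)$ such that, for each $i$, no such sum lies in $(d_i-\gamma,d_i)$. The empty sum is included. Set $\rho:=\gamma/(2\kappa)$.

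Let $\theta=\theta(\sigma)$. Obtain $\omega$ from $\sigma$ by replacing loads below $\rho$ by $0$ and every other load by a nearest unit fraction. Let $S_i$ be the sum of $\omega$ on $L_i$, and let $R_i\le\gamma/2$ be the sum of the loads on $L_i$ that were replaced by $0$. Then
$$|S_i+R_i-d_i|\le\kappa\theta.$$
If $\kappa\theta<\gamma/2$, then $S_i>d_i-\gamma$, and therefore $d_i\le S_i\le d_i+\kappa\theta$. The denominators in $\omega$ are at most $\lceil1/\rho\rceil$, so $S_i$ belongs to a finite set determined by the types. For small enough $\theta_0$ we conclude that $S_i=d_i$ and $R_i\le\kappa\theta$. Thus $\omega\in\Omega$, and its distance from $\sigma$ is at most $\kappa\theta$.

If $\sigma\in\Omega$, then $\theta=0$ and all $R_i$ vanish. This proves the last assertion. □

We now fix the number of lanes so large that
$$\xi_\ell:=\frac{d_i}{|L_i|}\le\frac{\rho}{4\kappa}\qquad\text{for all }\ell\in L_i. \tag{3}$$
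The flow $x$ will send $\xi_\ell$ units of a commodity of type $i$ along lane $\ell$.

*Diagrams.* A function on the arcs of a digraph is a *circulation modulo 1* if inflow minus outflow is an integer at every node. Circulations may take negative values, and parallel arcs are allowed. A *diagram* consists of:

- a finite digraph $H=(W,A)$ that is the union of arc-disjoint nonempty directed trails, one for each lane, all starting at a root $o$, where $\ell(e)$ denotes the lane of arc $e$;
- *phases* $\varphi\in\mathbb R^A$ such that $e\mapsto\varphi_e-\xi_{\ell(e)}$ is a circulation modulo 1;
- real cost coefficients $c_e$ for $e\in A$ and $c_\ell$ for $\ell\in L$.

A *response* to a splitting $\sigma$ is a vector $z\in\mathbb R^A$ such that
$$g_e:=z_e-(\sigma_{\ell(e)}-\xi_{\ell(e)})\ \text{ defines a circulation in }H, \tag{4}$$
$$z_e\le\{\sigma_{\ell(e)}-\varphi_e\}\quad\text{for all }e\in A. \tag{5}$$
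Its *cost* is $\sum_e c_ez_e+\sum_\ell c_\ell(\sigma_\ell-\xi_\ell)$. The next proof shows that a response models the difference $y-x$ on the lanes.

**Lemma 2.** *If there is a diagram in which every response to every splitting costs at least $1$, then the conclusion of Proposition 1 holds.*

**Proof.** We first build a *module*. For each lane $\ell\in L_i$, take a directed path that starts at $s$, has otherwise new nodes, and whose arcs correspond in order to those of the trail of $\ell$. We identify corresponding arcs. An *exit arc* joins the end of this path to a sink $t_i$.

Add a node $v$ for each $v\in W$, and an arc from $v$ to a new node $t'$, called the *gate* of $v$. If $e$ enters $v$ in $H$, add a *side arc* from the head of the lane arc $e$ to $v$. Finally, add an arc from $s$ to $o$. The module is acyclic, and its $s$-$t_i$-paths are exactly the lanes in $L_i$ with their exit arcs.

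For any $s$-$t'$-flow $u$ in the module and any $v\ne o$,
$$u(\text{gate of }v)=\sum_{e\text{ enters }v\text{ in }H}u_e\;-\sum_{e\text{ leaves }v\text{ in }H}u_e. \tag{6}$$
Choose values $u_e\ge1$ on the lane arcs with $u_e\equiv\varphi_e-\xi_{\ell(e)}\pmod1$, decreasing by at least $1$ from each lane arc to the next. Extend them to an $s$-$t'$-flow by sending the surplus along the side arcs. By (6), the gate of each $v\neq o$ carries a positive integer. Choose the flow on $(s,o)$ so that the same is true for $o$. Let $Q$ be the value of $u$. Let $x^\circ$ be $u$ plus $\xi_\ell$ units along each lane $\ell$ and its exit arc. Then $x^\circ_e\equiv\varphi_e\pmod 1$ on lane arcs.

Give lane arcs the costs $c_e$ and exit arcs the costs $c_\ell$. Let $C_0$ be the sum of $|c_e|(x^\circ_e+3)$ over these arcs. Give gates the cost $-(C_0+1)$ and the remaining arcs the cost $0$. Let $C\ge1$ be the sum of $|c_e|(x^\circ_e+3)$ over the whole module. Set $\eta:=1/(5C)$, and choose $\varepsilon\in(0,1)$ with
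$$26Q\varepsilon\le\eta^2\qquad\text{and}\qquad\varepsilon(x^\circ_e+1)<\eta/2\ \text{ for all arcs of the module.}$$

The network consists of $n$ copies of the module that share only $s$ and $t'$, an arc $(s,t')$, and at least $nQ/\varepsilon$ parallel arcs from $t'$ to $t_0$. The new arcs have cost $0$. Set $x:=x^\circ-\eta u$ in each module, send $\eta nQ$ along $(s,t')$, and spread $nQ$ evenly over the parallel arcs. Since the network is acyclic, adding suitable potential differences makes the costs nonnegative without changing $c(y)-c(x)$. We may thus continue with the signed costs.

Let $y$ be as in Proposition 1. Each of its paths $P$ to $t_0$ uses one of the parallel arcs, so its value is $y_P\le(1+\varepsilon)^2\le1+3\varepsilon$. Summing over these paths gives
$$\sum_P|1-y_P|=\sum_P(1-y_P)+2\sum_P\max(y_P-1,0)\le\varepsilon nQ+6\varepsilon(1+\varepsilon)nQ\le13\varepsilon nQ.$$
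Call a module *clean* if the paths through it contribute at most $\eta/2$ to the left-hand side. At most $\eta n$ modules are not clean, and each of them contributes at least $-C$ to $c(y)-c(x)$.

In a clean module, obtain $\hat y$ from $y$ by changing the value of every path to $t_0$ to $1$. On lane arcs and gates we have $u_e\geq 1$, so
$$\hat y_e\le y_e+\eta/2<x_e+1+\eta\le x^\circ_e+1. \tag{7}$$
We claim that $c(\hat y-x^\circ)\ge1$ within the module. On gates both flows are integral, so (7) gives $\hat y_e\le x^\circ_e$. If this is strict for some gate, the gates contribute at least $C_0+1$ and the other arcs at least $-C_0$.

Otherwise, let $\sigma$ be the flow on the exit arcs, which is a splitting, and let $z:=\hat y-x^\circ$ on the lane arcs. By (6), the vector $g$ in (4) is conserved at all $v\ne o$, and hence also at $o$. Moreover, $z_e\equiv\sigma_{\ell(e)}-\varphi_e\pmod1$ and $z_e<1$, which gives (5). So $z$ is a response, and the claim follows from the hypothesis.

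Replacing $\hat y$ by $y$ and $x^\circ$ by $x$ changes the cost by at most $2C\eta=\frac25$. Altogether,
$$c(y)-c(x)\ge n\left(\tfrac35(1-\eta)-\eta C\right)>0. \qquad\square$$

We will assemble the required diagram from parts. Diagrams for a single lane, and their responses to a load $\sigma\ge0$, are defined as above. If two digraphs share just one node, a circulation in their union restricts to a circulation in each. This gives the following.

**Observation 1.** *Attach the root of a one-lane diagram for $\ell$ to the end of the trail of $\ell$ in another diagram, and add the cost functions. The result is a diagram, and each of its responses restricts to responses in the two parts.*

*Forcing unit fractions.* In the next two lemmas we fix one lane and omit its index. For positive integers $T$ and $K$, let
$$\psi(\sigma):=\max_{N\in\mathbb Z,\ TK<N\le(T+1)K}\bigl(\sigma-\xi-\{N\sigma-\xi\}\bigr).$$
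Each term will come from rounding the capacities in a cut, in the manner of a Gomory cut. The point of the construction is that the cuts for all $N$ charge the same arcs. We therefore obtain the maximum of the terms rather than their average.

**Lemma 3.** *There is a one-lane diagram $S(T,K)$ in which every response to a load $\sigma\ge0$ costs at least*
$$\max\bigl(-(T+1)K\sigma,\ \psi(\sigma)-2/T\bigr).$$

**Proof.** Let $M:=TK$. For each $j=M,\dots,M+K-1$, partition the integers $1,\dots,(T+1)M$ into the intervals
$$I_{\tau,j}:=\bigl((\tau-1)j,\ \tau j\bigr]\quad(\tau=1,\dots,T),\qquad I_{T+1,j}:=\bigl(Tj,\ (T+1)M\bigr].$$
We have $\tau(M+K-1)<(\tau+1)M$ for $0\le\tau\le T$. Hence all intervals are nonempty, and in the lexicographic order of $(\tau,j)$ both their left and their right ends are nondecreasing. The intervals containing a given integer are therefore consecutive in this order.

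For an interval $I$ with $N-1$ elements, form a *block* of $N$ *stages* in series. Stage $a=0,\dots,N-1$ consists of $N$ parallel arcs of phase $(a+\xi)/N$. Join all blocks in series, in the order of their intervals. For each $r=1,\dots,(T+1)M$, add a *back arc* $b_r$ of phase $0$. It leads from the end of the last block whose interval contains $r$ to the start of the first such block.

Each stage has one arc more than there are back arcs spanning it. So the digraph is the arc-disjoint union of a path through all its nodes and one cycle for each back arc. It therefore has an Euler trail starting at its first node. The values $\varphi_e-\xi$ equal $-\xi$ on back arcs, and they sum to $a-(N-1)\xi$ on a stage spanned by $N-1$ back arcs. Thus they form a circulation modulo 1. Define the cost of a response as $-\frac1T\sum_rz_{b_r}$.

By (5), $z_{b_r}\le\sigma$, which gives the first bound. For the second, take an interval $I$ with $N-1$ elements, and in its block the stage $F$ with index $a\equiv\lfloor N\sigma-\xi\rfloor\pmod N$. For $e\in F$, condition (5) reads $z_e\le\{N\sigma-\xi\}/N$. The arcs of $F$ and the back arcs $b_r$, $r\in I$, are the forward and backward arcs of a cut. Hence (4) yields
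$$-\sum_{r\in I}z_{b_r}=\sigma-\xi-\sum_{e\in F}z_e\ \ge\ \sigma-\xi-\{N\sigma-\xi\}. \tag{8}$$
The right-hand side is always at least $-2$. Choose $j$ so that $N=j+1$ attains $\psi(\sigma)$, and sum (8) over $I_{1,j},\dots,I_{T+1,j}$. This gives $-\sum_rz_{b_r}\ge T\psi(\sigma)-2$. □

**Lemma 4.** *For $\sigma>0$ we have $\psi(\sigma)\ge-2$, and the following hold.*

*(i) If $K\sigma\ge1$, then $\psi(\sigma)\ge-\xi$.*

*(ii) If $\sigma$ has distance $\theta$ from the unit fractions and $K\min(\theta,1)\ge3$, then $\psi(\sigma)\ge\sigma/2-\xi$.*

*(iii) Let $m\le K$ be a positive integer and $\beta:=(T+1)K\,|\sigma-1/m|$. If $\beta\le1/m-\xi$, then $\psi(\sigma)\ge-\beta$.*

**Proof.** The first bound is clear. For an integer $a$ in the interval $J:=\bigl(TK\sigma-\xi,\ (T+1)K\sigma-\xi\bigr]$, the number $N:=\lceil(a+\xi)/\sigma\rceil$ is in the range defining $\psi$, and
$$\{N\sigma-\xi\}\le N\sigma-\xi-a=\sigma\,\{-(a+\xi)/\sigma\}. \tag{9}$$
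If $K\sigma\ge1$, then $J$ contains an integer. This proves (i).

For (ii), let $m$ be an integer nearest to $1/\sigma$, and let $\alpha:=|1/\sigma-m|\le\frac12$. Then $\sigma\alpha=|1-m\sigma|\ge\min(\theta,1)$, so $K\sigma\ge3/\alpha$. Hence $J$ contains more than $1+1/\alpha$ consecutive integers. As $a$ runs through them, $-(a+\xi)/\sigma$ makes at least one full turn around $\mathbb R/\mathbb Z$ in equal steps of length $\alpha\le\frac12$. It therefore visits $[0,\frac12]$, and (9) gives the claim.

For (iii), choose $N\equiv1\pmod m$ in the range. Modulo 1, the number $N\sigma-\xi$ equals $1/m-\xi+N(\sigma-1/m)$. This quantity is nonnegative and thus at least $\{N\sigma-\xi\}$. It follows that $\psi(\sigma)\ge-(N-1)(\sigma-1/m)\ge-\beta$. □

These estimates allow a substantial negative cost when a load, or its distance from a unit fraction, is of order $1/(TK)$. We dilute this effect by using many widely separated values of $K$.

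**Lemma 5.** *For all $\zeta,\eta>0$ there are one-lane diagrams, one for each lane, with the following property. For every splitting $\sigma$, any responses to its loads have total cost at least $-\eta$. If no member of $\Omega$ is within distance $\zeta$ of $\sigma$, their total cost is at least $1$.*

**Proof.** Let $T$ be a large integer, in particular $T\ge\max(2/\rho,1/\theta_0)$. Define the *scales* $K_j:=(3\kappa T(T+1))^j$ for $j=1,\dots,T$. On each lane, concatenate $S(T,K_1),\dots,S(T,K_T)$ as in Observation 1.

Call a number $a\ge0$ *small* at scale $K$ if $\kappa T(T+1)Ka\le1$, and *large* if $K\min(a,1)\ge3$. A number that is not small at one scale is large at all later scales. Fix $\sigma$ and let $\theta=\theta(\sigma)$. A scale is *regular* if each of $\theta$ and the nonzero loads is small or large. At most $\kappa+1$ scales are not regular.

We bound the total cost at one scale $K$, using Lemmas 3 and 4. Lanes of load $0$ contribute at least $0$, and there are at most $\kappa$ other lanes.

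- If the scale is not regular, the total is at least $-4\kappa$.
- Suppose that it is regular and $\theta$ is large. A lane of load at least $\rho$ that attains $\theta$ contributes at least $\rho/2-\xi_\ell-2/T$, by Lemma 4(ii). Any other loaded lane contributes at least $-\xi_\ell-2/T$ if its load is large, and at least $-1/T$ if it is small. By (3), the total is at least $\rho/4-2\kappa/T$.
- Suppose that it is regular and $\theta$ is small. Then $\theta\le\theta_0$, and Lemma 1 gives $\omega\in\Omega$ with $(T+1)K|\sigma_\ell-\omega_\ell|\le1/T$ for all $\ell$. If $\omega_\ell=0$, the lane contributes at least $-1/T$. If $\omega_\ell=1/m$, then $m\le1/\rho\le K$ and $1/T\le\rho/2\le1/m-\xi_\ell$, so Lemma 4(iii) applies. The total is at least $-3\kappa/T$.

The sum over all scales is thus at least $-3\kappa-4\kappa(\kappa+1)$.

If no member of $\Omega$ is within distance $\zeta$ of $\sigma$, then $\theta>\min(\theta_0,\zeta/\kappa)$ by Lemma 1. For $T$ large enough, independently of $\sigma$, this makes $\theta$ large at every scale. The sum is then at least
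$$(T-\kappa-1)\rho/4-2\kappa-4\kappa(\kappa+1).$$
Multiply all costs by $8/(\rho T)$. As $T\to\infty$, the two bounds tend to $0$ and $2$, respectively. □

*Forcing divisibility.* It remains to deal with splittings close to $\Omega$. This is the only step that uses the absence of a chain representation.

**Lemma 6.** *If $\Omega\ne\emptyset$, there are a diagram and constants $\zeta,B>0$ such that every response to a splitting costs at least $-B$, and every response to a splitting within distance $\zeta$ of a member of $\Omega$ costs at least $\frac12$.*

**Proof.** Let $\Lambda$ be the quotient of $\mathbb Z^\Omega$ by the multiples of the all-ones vector, and let $\chi_\omega\in\Lambda$ be the image of the unit vector of $\omega\in\Omega$. Consider the digraph $\Gamma$ with node set $\Lambda$ that has, for all $v$ and $\omega$, an arc $(v,\omega)$ from $v$ to $v+\chi_\omega$. We call $\omega$ the *direction* of this arc. Since $\sum_\omega\chi_\omega=0$, the digraph $\Gamma$ is strongly connected.

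We construct finitely supported functions $f_\ell$, $\ell\in L$, and $q$ on the arcs of $\Gamma$, and call $q$ the *slack*. We maintain two invariants:

(a) Each $f_\ell$ is the incidence vector of a directed walk starting at $0$, plus an integral circulation.

(b) The following function is a circulation modulo 1:
$$\Phi(v,\omega):=\sum_{\ell\in L}(\omega_\ell-\xi_\ell)f_\ell(v,\omega)-q(v,\omega).$$

The *gain* of $\omega$ is $\sum_v\Phi(v,\omega)$. Our aim is to make all gains positive while keeping $q\ge0$.

*Step 1: initialization.* Order $\Omega$ linearly, and let $R$ be a common multiple of all denominators occurring in $\Omega$. Let $f_\ell$ be the walk from $0$ that makes $R$ rounds. In each round it takes, in order, one step in every direction $\omega$ with $\omega_\ell>0$. Choose $q$ so that $\Phi=0$. Each step of lane $\ell$ in direction $\omega$ contributes $\omega_\ell-\xi_\ell$ to the slack of its arc. By Lemma 1 and (3), this is at least $\omega_\ell/2$.

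*Step 2: transferring slack.* Let $\omega_\ell>0$ and $\omega'_\ell=0$. For a node $v$, consider the circulation
$$Z:=(v,\omega)+(v+\chi_\omega,\omega')-(v+\chi_{\omega'},\omega)-(v,\omega'),$$
where arcs stand for their incidence vectors. For an integer $a$, add $aZ$ to $f_\ell$, increase $q(v,\omega)$ by $a\omega_\ell$, and decrease $q(v+\chi_{\omega'},\omega)$ by $a\omega_\ell$. This changes $\Phi$ by $-a\xi_\ell Z$. So the invariants and all gains are preserved.

Let $\Lambda_\ell$ be the subgroup generated by the $\chi_{\omega'}$ with $\omega'_\ell=0$. By repeating the operation, we can transfer any integer multiple of $\omega_\ell$ of slack between two arcs of direction $\omega$ whose tails differ by an element of $\Lambda_\ell$. No other slack changes. Negative intermediate values are allowed.

*Step 3: creating gain.* Fix $\omega\in\Omega$. In this step we name arcs of direction $\omega$ by their tails. Since there is no chain representation, $\omega$ has loads $\omega_\ell=1/m$ and $\omega_{\ell'}=1/m'$ such that neither of $m,m'$ divides the other. Let $\mu:=1/\operatorname{lcm}(m,m')$. Then
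$$\mu\le\tfrac12\min(\omega_\ell,\omega_{\ell'})\qquad\text{and}\qquad\mu=a\omega_\ell+b\omega_{\ell'}\ \text{ for some }a,b\in\mathbb Z.$$

Let $v^*:=\sum_{\omega'<\omega}\chi_{\omega'}$. Modulo $\Lambda_\ell$, the directions skipped by lane $\ell$ vanish, and a full round sums to $0$. Hence the step in direction $\omega$ that lane $\ell$ takes in round $j$ of Step 1 starts at $v^*+\alpha_j$ for some $\alpha_j\in\Lambda_\ell$. Likewise, that of lane $\ell'$ starts at $v^*+\beta_j$ for some $\beta_j\in\Lambda_{\ell'}$. For each $j=1,\dots,R$, transfer

- $a\omega_\ell$ from $v^*+\alpha_j$ to $v^*$, and from $v^*+\beta_j$ to $v^*+\alpha_j+\beta_j$;
- $b\omega_{\ell'}$ from $v^*+\beta_j$ to $v^*$, and from $v^*+\alpha_j$ to $v^*+\alpha_j+\beta_j$.

The net effect is to remove $\mu$ at $v^*+\alpha_j$ and at $v^*+\beta_j$, and to add $\mu$ at $v^*$ and at $v^*+\alpha_j+\beta_j$. Each removal is covered by the contribution of the corresponding step in Step 1.

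Now delete the slack $R\mu$ that has been collected at $v^*$. This is a positive integer, so (b) is preserved and the gain of $\omega$ becomes at least $1$. Slacks and gains in other directions are unaffected. After treating every $\omega\in\Omega$, we have $q\ge0$ and all gains are at least $1$.

*Step 4: the diagram.* Let $Y$ be the incidence vector of a closed directed walk through $0$ that contains the supports of $q$ and of all $f_\ell$. Add the same large integer multiple of $Y$ to every $f_\ell$, so that each $f_\ell$ is positive on the support of $Y$. This does not change $\Phi$, because $\sum_\ell(\omega_\ell-\xi_\ell)=0$. Then add a small positive multiple of $Y$ to $q$. The invariants persist, $q$ is positive on the support of $Y$, and all gains remain at least $\frac12$.

The digraph $H$ contains, for each lane $\ell$, exactly $f_\ell(v,\omega)$ copies of each arc $(v,\omega)$ in the support of $Y$. By (a) and connectivity, the arcs of each lane form a trail starting at $o:=0$. Divide $q(v,\omega)$ equally among all copies of $(v,\omega)$, and let $q_e>0$ be the share of copy $e$. An arc $e$ of direction $\omega$ receives the phase
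$$\varphi_e:=\omega_{\ell(e)}-q_e.$$
The values $\varphi_e-\xi_{\ell(e)}$ on the copies of $(v,\omega)$ sum to $\Phi(v,\omega)$. By (b), they form a circulation modulo 1.

Consider a response, and let $G_\omega$ be the sum of the circulation $g$ from (4) over the arcs of direction $\omega$. Flow conservation gives $\sum_e g_e(\operatorname{head}(e)-\operatorname{tail}(e))=0$ in $\mathbb R^\Omega$ modulo the all-ones line. This means that all $G_\omega$ have the same value $G$. We define the cost as $-G$, which is a linear function of the permitted form. Since $g_e\le2$ on every arc, the cost is at least $-B$ for $B:=2|A|$.

Finally, let $\zeta:=\min_eq_e$, and let $\sigma$ be within distance $\zeta$ of $\omega\in\Omega$. On arcs $e$ of direction $\omega$ we have $\sigma_{\ell(e)}-\varphi_e\ge0$. Thus (5) gives $z_e\le\sigma_{\ell(e)}-\varphi_e$, that is, $-g_e\ge\varphi_e-\xi_{\ell(e)}$. Summing over these arcs shows that $-G$ is at least the gain of $\omega$, and hence at least $\frac12$. □

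**Proof of Proposition 1.** If $\Omega=\emptyset$, identify the roots of the diagrams from Lemma 5. Every response then costs at least $1$.

Otherwise, take the diagram and the constants $\zeta,B$ from Lemma 6. Apply Lemma 5 with this $\zeta$ and with $\eta=1/(4(B+1))$. Multiply the costs of the resulting one-lane diagrams by $B+1$, and attach them as in Observation 1. A response to a splitting within distance $\zeta$ of a member of $\Omega$ costs at least $\frac12-\frac14$. Any other response costs at least $-B+(B+1)$. After multiplying all costs by $4$, every response costs at least $1$.

In both cases Lemma 2 completes the proof. □
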